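\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\msub}{m^{\mathrm{sub}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bfseries Uniform Generalisation under Word Substitutions\\
Needs a Sample Almost Linear in Text Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theory of semantic attacks replaces the paraphrases of a text by an
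ellipsoid and measures vulnerability through a matrix pencil $(A,B)$ built from
a target and a proxy embedding. Attacks used in practice make discrete word
substitutions. This paper determines, up to subpolynomial factors, the
worst-case cost of uniform margin bounds against the discrete attack. For
additive embeddings of texts with $q$ substitutable words, and attackability
index at most one, the robust margin of affine readouts has worst-case
Rademacher complexity $q^{-o(1)}\min\{1,\sqrt{q/n}\}$ for every sample size $n$.
Its fat-shattering dimension is $q^{1-o(1)}/\rho^2$ at all margins $\rho$ below
a threshold $q^{-o(1)}$. The lower bounds hold when each word has one synonym
and the target is a rotation of the proxy on the paraphrases of each text, so
that $A=B$. They follow from a geometric theorem: there are $q^{1-o(1)}$
rotations of the cube in $\R^q$ whose widths are shattered by unit vectors. The
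construction combines Reed--Muller codes with Hadamard transforms, and it also
determines the exponent for linearised $\ell_r$ attacks for every $r>2$. At
constant margin we prove the lower bound $\exp((\log q)^{1/4-o(1)})$ with one
synonym per word, and $q^{1-\gamma}$, for any fixed $\gamma>0$, with
quasi-polynomially many alternatives per position.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to attack a text classifier is to replace some of the words by
synonyms \citep{alzantot,jin}. A standard way to defend it is to train until
such attacks fail on a sample of texts. This raises a statistical question. How
large must the sample be before every classifier that resists the attack on the
sample also resists it on most of the population?

\citet{source} study this question in a model with two embeddings. A proxy
embedding decides which paraphrases preserve meaning, and an affine readout of a
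target embedding makes the prediction. They relax the paraphrases of a text to a
$q$-dimensional ellipsoid, and show that the relaxed attack is governed by the
pencil $(A,B)$ of the two pullback metrics. Its top eigenvalue is their
attackability index $\lambda^*$. Their Rademacher margin bound depends on the
sum of the eigenvalues, which can be as large as $q\lambda^*$. Their link to
discrete attacks requires the candidate paraphrases to cover the ellipsoid or to
lie along the optimal direction. Word substitutions, which form the vertices of
a cube, need not do either. It therefore remains to determine the statistical
cost of the discrete attack, and whether good local geometry makes that cost
small.

We show that the worst-case cost is almost linear in $q$, even when the local
geometry is perfect. In our examples both embeddings are additive in the words,
each word has one synonym, and the optimal attack is found one word at a time.
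The two embeddings assign the same distance to every pair of paraphrases of a
text, so every generalised eigenvalue equals one. The relaxed margin class then
has Rademacher complexity $O(n^{-1/2})$. Nevertheless, for every sample of up to
$q^{1-o(1)}$ texts, some readout withstands all $2^q$ paraphrases of each sampled
text with margin $q^{-o(1)}$ and can be flipped on $99\%$ of the population. In
the other direction, the trace bound of \citet{source} extends to the discrete
attack. For that attack it is therefore optimal up to a subpolynomial factor.

The closest learning-theoretic work concerns linear classifiers under a
perturbation set that is the same for every input \citep{khim,yin,awasthi}. For
Euclidean-bounded weights, the dimension factor in those results is the Euclidean
radius of the perturbation set, and it disappears when that radius is normalised
to one, as it is here. \citet{attias} give upper bounds in terms of the number
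of perturbations of an input. If each input may have an arbitrary perturbation
set, a lower bound linear in the dimension follows from the construction of
\citet{feldman} in stochastic convex optimisation, which gives each input its own
subset of an exponentially large code. A substitution attack has no such freedom.
In our examples every perturbation set is the same cube, and only its orientation
depends on the text.

Our proof uses locally decodable codes. Their connection with failures of uniform
convergence is due to \citet{bnr} and \citet{bdg}. The latter turn a code with
$Q$ queries into polynomials on the Boolean cube whose averages converge slowly,
with a loss exponential in $Q$. Codes of almost linear length need $Q$ to grow,
and we need $\ell_1$ norms in orthonormal bases in place of general polynomials.
We obtain such norms with a loss that is only linear in $Q$. The analytic
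ingredient is the parity coefficient of $|\xi_1+\dots+\xi_Q|^p$ on the Boolean
cube. Fourier coefficients of this function, and the exceptional role of even
$p$, were used by \citet{lww} for sketching lower bounds. At constant margin we
also adapt the entropy amplification of \citet{gsv} and the retrieval protocol of
\citet{raz}.

Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} gives the
matching upper and lower bounds and describes the construction.
Section~\ref{sec:constant} treats constant margins, and Section~\ref{sec:norms}
treats other norm budgets. Section~\ref{sec:discussion} discusses the scope of
the results. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

A text $x$ has $q$ positions, each with one synonym. For $u\in\{0,1\}^q$, let
$x^u$ be the paraphrase that uses the synonym wherever $u_j=1$. We assume that
the target and proxy embeddings are additive:
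\[
 e_M(x^u)=z(x)+J_M(x)u,\qquad e_P(x^u)=e_P(x)+J_P(x)u .
\]
This is exact for averages of word vectors and is the first-order model for other
encoders. Following \citet{source}, put
\[
 A=J_M^\top J_M,\qquad B=J_P^\top J_P,\qquad S=J_MB^{-1}J_M^\top,\qquad
 \lambda^*=\|S\|_{\mathrm{op}},
\]
where $B\succ0$ and the dependence on $x$ is suppressed. For a readout
$\theta=(w,b)$, a label $y\in\{-1,1\}$ and a proxy budget $\eta$, the
\emph{substitution margin} is
\begin{equation}\label{eq:msub}
 \msub_\theta(x,y):=\min\bigl\{y(w^\top e_M(x^u)+b):
 u\in\{0,1\}^q,\ u^\top Bu\le\eta^2\bigr\}.
\end{equation}
The \emph{substitution risk} is $\mathbb P\{\msub_\theta(X,Y)\le0\}$. Minimising
over $u\in\R^q$ instead gives the attackability-adjusted margin of
\citet{source},
\begin{equation}\label{eq:relaxed}
 y(w^\top z(x)+b)-\eta\sqrt{w^\top S(x)w},
\end{equation}
which we call the \emph{relaxed margin}. It is a lower bound on \eqref{eq:msub}.

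We fix the scale by taking
\[
 \eta=1,\qquad \lambda^*(x)\le1,\qquad \|z(x)\|_2\le1,\qquad
 \|w\|_2\le1,\qquad |b|\le1 .
\]
No admissible paraphrase then moves the target by more than one. An
\emph{instance of length $q$} is a finite set of labelled texts with these
properties, in any embedding dimensions. Its margin class is
$\mathcal M:=\{\msub_\theta:\|w\|_2\le1,\ |b|\le1\}$.

The empirical Rademacher complexity of a class $\mathcal F$ on $x_1,\dots,x_n$ is
$\widehat\Rad_n(\mathcal F)=\E\sup_{f\in\mathcal F}n^{-1}\sum_i\sigma_if(x_i)$,
where the $\sigma_i$ are independent uniform signs. The points are
\emph{$\rho$-shattered} if there are levels $l_i$ such that, for every choice of
signs, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-l_i)\ge\rho$ for all $i$. Let
$\Rad_n(q)$ be the supremum of $\widehat\Rad_n(\mathcal M)$ over instances of
length $q$ and samples of size $n$. Let $\fat_\rho(q)$ be the largest size of a
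$\rho$-shattered set in any such instance. Logarithms are natural, $c$ and $C$
denote positive universal constants, and
\[
 L(q):=\exp\sqrt{\log q\,\log\log q}=q^{o(1)} .
\]

\subsection{Isometric instances}

Given orthogonal $q\times q$ matrices $U_1,\dots,U_N$, take texts
$x_1,\dots,x_N$ with label $+1$ and embeddings
\begin{equation}\label{eq:iso}
 e_M(x_i^u)=U_i^\top\frac{\one-2u}{2\sqrt q},\qquad
 e_P(x_i^u)=\Bigl(\frac{\sqrt3}2\,\mathbf e_i,\ \frac{\one-2u}{2\sqrt q}\Bigr).
\end{equation}
Here $\one$ is the all-ones vector and $\mathbf e_i$ is a standard basis vector.
We call this an \emph{isometric instance}. The proxy has unit norm, and the texts
within proxy distance one of $x_i$ are exactly its $2^q$ paraphrases. For every
text,
\[
 A=B=I/q,\qquad S=I,\qquad\lambda^*=1 .
\]
The relaxed margin is $w^\top z(x_i)+b-\|w\|_2$. Its penalty does not depend on
the text, so its Rademacher complexity is at most $3/\sqrt n$. The substitution
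margin is
\begin{equation}\label{eq:width}
 \msub_\theta(x_i,1)=b-\tfrac12h_{U_i}(w),\qquad
 h_U(w):=\frac{\|Uw\|_1}{\sqrt q}.
\end{equation}
For unit $w$, the number $h_U(w)$ is the width in direction $w$ of a rotated cube
of diameter one.

\begin{definition}[Shattered rotations]\label{def:shatter}
Let $a_0<a_1$. The matrices $U_1,\dots,U_N$ are \emph{$(a_0,a_1)$-shattered} if
for every $\omega\in\{0,1\}^N$ there is a unit vector $w_\omega$ such that, for
all $i$,
\[
 \one^\top U_iw_\omega=0,\qquad
 h_{U_i}(w_\omega)\le a_0\ \text{ if }\omega_i=0,\qquad
 h_{U_i}(w_\omega)\ge a_1\ \text{ if }\omega_i=1 .
\]
\end{definition}

In this case put $\theta_\omega=(w_\omega,(a_0+a_1)/4)$ and
$\rho=(a_1-a_0)/4$. By \eqref{eq:width},
\begin{equation}\label{eq:pattern}
 \msub_{\theta_\omega}(x_i,1)\ge\rho\ \text{ if }\omega_i=0,\qquad
 \msub_{\theta_\omega}(x_i,1)\le-\rho\ \text{ if }\omega_i=1 .
\end{equation}
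The condition $\one^\top U_iw_\omega=0$ says that $w_\omega^\top z(x_i)=0$. Every
unperturbed text thus receives the same positive score from every readout
$\theta_\omega$.

\section{Uniform Bounds for Substitution Attacks}\label{sec:main}

The upper bound comes from the vector-contraction argument that \citet{source}
apply to the relaxed margin.

\begin{proposition}[Trace bound for the discrete attack]\label{prop:trace}
For every instance of length $q$ and every sample $x_1,\dots,x_n$,
\[
 \widehat\Rad_n(\mathcal M)\le\frac2{\sqrt n}
 +\frac1n\Bigl(2\sum_{i=1}^n\tr S(x_i)\Bigr)^{1/2}
 \le(2+\sqrt2)\sqrt{\frac qn}.
\]
\end{proposition}

By the usual Rademacher margin bound, $O(q/\rho^2)$ texts therefore suffice for
uniform control of the substitution risk at margin $\rho$, with constant accuracy
and confidence. The lower bounds come from the following geometric statement.

\begin{theorem}[Shattering rotated cubes]\label{thm:cubes}
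Let $Q\ge4$ be a power of two and let $q\ge2^{11}Q^6$. There are
\[
 N\ge2^{-11}Q^{-5}\,q^{\,1-\log\log q/\log Q}
\]
orthogonal $q\times q$ matrices that are $(a_0,a_1)$-shattered with
$a_1-a_0\ge1/(25Q)$.
\end{theorem}

\begin{theorem}[Complexity of the substitution margin]\label{thm:main}
For all sufficiently large $q$, the following hold.
\begin{enumerate}
\item[(i)] For every $n\ge1$,
\[
 L(q)^{-C}\min\Bigl\{1,\sqrt{\frac qn}\Bigr\}\le\Rad_n(q)
 \le4\min\Bigl\{1,\sqrt{\frac qn}\Bigr\}.
\]
\item[(ii)] For every $0<\rho\le L(q)^{-C}$,
\[
 L(q)^{-C}\frac q{\rho^2}\le\fat_\rho(q)\le\frac{12q}{\rho^2}.
\]
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iii)] If $a>1$ is fixed and $\rho=(\log q)^{-a}$, then
$\fat_\rho(q)\ge q^{1-1/a-o(1)}$.
\end{enumerate}
The lower bounds in (i) and (iii) hold for isometric instances. The lower bound
in (ii) holds for orthogonal direct sums of isometric instances, in which $A=B$
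still holds for every text.
\end{theorem}

Shattering has two direct consequences. The first concerns uniform certificates.
The second concerns an auditor who cannot see the readout and wants to predict
which texts are vulnerable.

\begin{corollary}[Exhaustive attacks on a sample]\label{cor:audit}
For all sufficiently large $q$ there is an isometric instance with
$N\ge qL(q)^{-C}$ texts such that, under the uniform distribution on these texts,
the following hold.
\begin{enumerate}
\item[(a)] For every sample of size $n$, some readout has substitution margin at
least $L(q)^{-C}$ on every sampled text and substitution risk at least $1-n/N$.
It classifies all unperturbed texts correctly. Its clean margin and its relaxed
margin are both constant over the population.
\item[(b)] Consider any rule that sees $n$ independent texts, is told whether
each can be flipped, and predicts whether a fresh text can be flipped. For some
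readout whose substitution margins all have absolute value at least $L(q)^{-C}$,
the rule errs with probability at least $(1-n/N)/2$.
\end{enumerate}
\end{corollary}

In particular, no uniform margin bound for the substitution risk has sample
complexity $q^{1-\gamma}\,\mathrm{poly}(1/\rho)$ with a fixed $\gamma>0$, even
under the assumption $A=B$.

\begin{remark}[Smaller budgets]
Suppose that the budget in \eqref{eq:iso} is $\eta=\sqrt{k/q}$, so that only $k$
words may change. Apply Theorem~\ref{thm:cubes} in dimension $k$, and use the
matrices $U_i\oplus I$ and the weights $(w_\omega,0)$. The substitution margin
becomes $b-\frac\eta2h_{U_i}(w_\omega)$. Hence $k^{1-o(1)}$ texts are shattered
at margin $\eta k^{-o(1)}$.
\end{remark}

Some loss relative to $q$ is unavoidable in Theorem~\ref{thm:cubes}.

\begin{proposition}[A logarithmic loss is necessary]\label{prop:log}
If $q\ge2$ and $N$ orthogonal $q\times q$ matrices are $(a_0,a_1)$-shattered,
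then
\[
 N\le\frac{Cq}{(a_1-a_0)^2\log q}.
\]
\end{proposition}

\subsection{The construction}

The weight vector $w_\omega$ is a Reed--Muller encoding of $\omega$ by signs. For
each $i$, its coordinates can be partitioned into blocks of size $Q$ so that the
product of the signs in every block is $(-1)^{\omega_i}$. The matrix $U_i$
applies a Hadamard transform to each block. An output coordinate is then a signed
sum whose residue modulo four records $\omega_i$. Masking the signs makes the
empirical distribution of these sums depend, up to a small error, on $\omega_i$
alone. It remains to show that the $\ell_1$ norm distinguishes the two
distributions.

Let $Q\ge4$ be a power of two, let $\xi$ be uniform on $\{-1,1\}^Q$, and write
$\chi(\xi)=\prod_t\xi_t$. For $j\in\{0,1\}$, let $X_j$ have the law of
$Q^{-1/2}\sum_t\xi_t$ conditional on $\chi(\xi)=(-1)^j$. The variables $X_0$ and
$X_1$ have the same moments of every order below $Q$. A singularity at the origin
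nevertheless separates them by an inverse power of $Q$.

\begin{lemma}[Parity gaps]\label{lem:gap}
Let $\psi(x)=-x^2\log x^2$, with $\psi(0)=0$. Then
\[
 \E|X_1|-\E|X_0|\ge\frac1{8Q},\qquad
 \E\psi(X_1)-\E\psi(X_0)\ge\frac1{2Q^{3/2}} .
\]
If $1\le p<Q$ and $p$ is not an even integer, then
$\bigl|\E|X_1|^p-\E|X_0|^p\bigr|\ge c_pQ^{-(p+1)/2}$, where $c_p>0$ depends only
on $p$.
\end{lemma}

Let $H$ be the Sylvester--Hadamard matrix of order $Q$, with entries $\pm1$. For
$\varphi:\R\to\R$ define
\[
 \Phi(\xi):=\frac1Q\sum_{j=1}^Q\varphi\bigl((H\xi)_j/\sqrt Q\bigr),
 \qquad \xi\in\{-1,1\}^Q .
\]
A \emph{mask} is a vector $s\in\{-1,1\}^Q$ with $\chi(s)=1$. The
\emph{discrepancy} of a list of masks $s^1,\dots,s^K$ is
\[
 \operatorname{disc}(\varphi):=\max_\xi\Bigl|\frac1K\sum_{\ell=1}^K
 \Phi(s^\ell\circ\xi)-\E_s\Phi(s\circ\xi)\Bigr|,
\]
where $s$ is a uniformly random mask and $\circ$ is the coordinatewise product.

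\begin{lemma}[Encoding by coordinate distributions]\label{lem:encode}
Fix $m\ge2$ and a list of $K$ masks. Put $q_0=Q^{m+1}K$ and
$N=\binom{m+Q-2}m\ge(Q/m)^m$. There are orthogonal $q_0\times q_0$ matrices
$U_1,\dots,U_N$ and unit vectors $w_\omega$, $\omega\in\{0,1\}^N$, such that for
all $i$, $\omega$ and $\varphi$,
\begin{equation}\label{eq:encode}
 \Bigl|\frac1{q_0}\sum_{j=1}^{q_0}
 \varphi\bigl(\sqrt{q_0}\,(U_iw_\omega)_j\bigr)-\E\varphi(X_{\omega_i})\Bigr|
 \le\operatorname{disc}(\varphi).
\end{equation}
The list of all $2^{Q-1}$ masks has discrepancy zero for every $\varphi$. For a
given $\varphi$ with $0\le\Phi\le\Phi_{\max}$, and any
$K\ge Q\Phi_{\max}^2/\delta^2$, some list of $K$ masks has discrepancy at most
$\delta$.
\end{lemma}

\section{Constant Margins}\label{sec:constant}

The margins in Theorem~\ref{thm:main} tend slowly to zero. The entropy gap in
Lemma~\ref{lem:gap} can be amplified to a constant gap in width, at the price of
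a larger dimension.

\begin{theorem}[Constant margin with one synonym]\label{thm:constant}
Let $0<\varepsilon\le1/10$. For all sufficiently large $q$, depending on
$\varepsilon$, there are
\[
 N\ge\exp\Bigl\{c\Bigl(\frac{\varepsilon^2\log q}{\log\log q}\Bigr)^{1/4}\Bigr\}
\]
orthogonal $q\times q$ matrices that are $(\varepsilon,1/4)$-shattered.
\end{theorem}

This excludes polylogarithmic sample complexity at a fixed margin. It also shows
that testing against a stronger attack does not restore such a bound. Take the
bias $b=1/10$, and let $\omega$ vanish exactly on the sample. The sampled texts
remain robust when all displacements are multiplied by any factor below
$1/(5\varepsilon)$, while the original attack flips every other text.

With more alternatives at each position, an almost linear bound holds at constant
margin. Suppose that choosing alternative $f\in\{1,\dots,V\}$ at position $j$ of
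$x_i$ adds a vector $d_{i,j,f}$ to the target embedding. Call the model
\emph{orthogonal} if these vectors have length $q^{-1/2}$ and, within each text,
vectors at different positions are orthogonal. Changing $k$ positions then moves
the target by exactly $\sqrt{k/q}$, as in \eqref{eq:iso}. When every position may
change, the largest achievable decrease in the score is
\[
 D_i(w)=\sum_{j=1}^q\max\bigl\{0,\ \max_f(-w^\top d_{i,j,f})\bigr\}
 \le\|w\|_2 .
\]

\begin{theorem}[Constant margin with many alternatives]\label{thm:many}
Fix $\gamma,\varepsilon\in(0,1)$. For infinitely many $q$ there is an orthogonal
model with $V\le\exp((\log q)^{3/\gamma})$ and $N\ge q^{1-\gamma}$ texts with the
following property. For every $\omega\in\{0,1\}^N$, some unit vector $w_\omega$
has $D_i(w_\omega)=1$ if $\omega_i=1$ and $D_i(w_\omega)\le\varepsilon$ if
$\omega_i=0$.

Conversely, in every orthogonal model the class
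$\{i\mapsto D_i(w):\|w\|_2\le1\}$ has Rademacher complexity at most
$C\log(en)\sqrt{q\log(V+1)/n}$.
\end{theorem}

The construction is a geometric form of the protocol of \citet{raz}, with the
attacker as the prover. This many alternatives arise when a position is a phrase
of polylogarithmic length in which each word has a synonym.

\section{Other Norm Budgets}\label{sec:norms}

The same problem arises for continuous inputs. Consider a linear readout of a
fixed feature map whose Jacobian $J$ has $q$ columns and satisfies
$\|J\|_{\mathrm{op}}\le1$. Let the attacker use the largest $\ell_r$ ball
contained in the Euclidean unit ball, and let $p$ be conjugate to $r$. The
linearised attack lowers the score by
\[
 D_J(w)=\min\{1,q^{1/2-1/p}\}\,\|J^\top w\|_p .
\]
For $r=\infty$ this is the first-order effect of the fast gradient sign attack
\citep{goodfellow}. Let $\Rad_n^{(r)}(q)$ be the supremum, over $n$ such
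Jacobians, of the Rademacher complexity of $\{J\mapsto D_J(w):\|w\|_2\le1\}$.

\begin{theorem}[The exponent for $\ell_r$ attacks]\label{thm:norms}
Let $1<r\le\infty$, and suppose that the conjugate exponent $p$ is not an even
integer. Put $\beta=\min\{1/2,1/p\}$. For all sufficiently large $q$, depending
on $p$, and all $n\ge q$,
\[
 L(q)^{-C_p}\frac{q^\beta}{\sqrt n}\le\Rad_n^{(r)}(q)
 \le C_p\log(en)\frac{q^\beta}{\sqrt n}.
\]
The lower bound holds with orthogonal Jacobians.
\end{theorem}

For orthogonal Jacobians and $r=2$ we have $D_J(w)=\|w\|_2$, and the complexity
is at most $n^{-1/2}$. For every fixed $r>2$ it can be as large as
$q^{1/2-o(1)}n^{-1/2}$. The exponent is thus discontinuous at the Euclidean
budget.

\section{Discussion}\label{sec:discussion}

The pencil $(A,B)$ determines the size of the relaxed attack, but perfect
agreement between the two metrics does not make the discrete attack statistically
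easy. In Corollary~\ref{cor:audit}, robust and vulnerable texts have the same
pencil, the same sensitivity matrix and the same clean margin. The relaxed
certificate remains valid there, and certifies none of the texts. Passing from
the cube to the ellipsoid makes the certificate conservative, and in these
instances it also lowers the Rademacher complexity by a factor $q^{1/2-o(1)}$
for $n\ge q$. Relaxation can therefore have a statistical benefit even when the
exact attack is easy to compute.

The lower bounds are worst-case statements, and we do not claim that trained
encoders contain these configurations. They concern guarantees that are uniform
over readouts, and the prediction of attack outcomes. They do not prevent
held-out evaluation of one fixed readout. Nor do they prevent a particular
algorithm from generalising: the perceptron, run on worst-case paraphrases, makes
$O(\rho^{-2})$ mistakes when some readout has substitution margin $\rho$
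everywhere.

Two cases remain open. At constant margin with one synonym per word, the largest
number of shattered rotations lies between $\exp((\log q)^{1/4-o(1)})$ and
$O(q/\log q)$. For $\ell_r$ attacks with $p\in\{4,6,\dots\}$, the parity gap
vanishes and our method does not determine the exponent.

\appendix
\section{Proofs}

\subsection{Three auxiliary facts}

\begin{lemma}[Padding]\label{lem:pad}
Let $q\ge2q_0$. There are a number $\vartheta\in[1/2,1]$, a map $U\mapsto U'$
from orthogonal matrices of order $q_0$ to those of order $q$, and a map
$w\mapsto w'$ between the unit spheres, such that $\one^\top U'w'=0$ and, for
every $p\ge1$,
\[
 q^{1/2-1/p}\|U'w'\|_p=\vartheta^{1/p-1/2}\,q_0^{1/2-1/p}\|Uw\|_p .
\]
In particular, $h_{U'}(w')=\sqrt\vartheta\,h_U(w)$.
\end{lemma}

\begin{proof}
Let $\nu=2\lfloor q/(2q_0)\rfloor$ and $\vartheta=\nu q_0/q$. Let $U'$ be the
direct sum of $\nu$ copies of $U$ and an identity matrix, and let
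$w'=\nu^{-1/2}(w,-w,\dots,w,-w,0)$. The coordinates of $U'w'$ cancel in pairs,
and $\|U'w'\|_p=\nu^{1/p-1/2}\|Uw\|_p$.
\end{proof}

\begin{lemma}[Repeating a shattered set]\label{lem:repeat}
If a class $\rho$-shatters $N$ points, then for every $n$ it has empirical
Rademacher complexity at least $\frac\rho2\min\{1,\sqrt{N/n}\}$ on some sample of
size $n$. For $n\le N$ the bound may be replaced by $\rho$.
\end{lemma}

\begin{proof}
For $n\le N$, use $n$ of the points and choose the function that matches the
signs. The reference levels contribute zero in expectation. For $n>N$, repeat
point $i$ a number $n_i\ge n/(2N)$ of times, and choose the function that matches
the sign of the sum of the Rademacher variables at each point. By Khintchine's
inequality, that sum has mean absolute value at least
$\sqrt{n_i/2}\ge\frac12\sqrt{n/N}$. Sum over $i$ and divide by $n$.
\end{proof}

\begin{lemma}[A Gaussian width bound]\label{lem:width}
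Let $K_1,\dots,K_n$ be nonempty compact subsets of the Euclidean unit ball, and
let $G$ be a standard Gaussian vector. Suppose that
$\E\max_{v\in K_i}(G^\top v)^2\le\Gamma^2$ for all $i$, where $\Gamma\ge1$. Then
$\{i\mapsto\max_{v\in K_i}w^\top v:\|w\|_2\le1\}$ has empirical Rademacher
complexity at most $C\Gamma\log(en)/\sqrt n$.
\end{lemma}

\begin{proof}
Define the seminorm
$\|w\|_*=(n^{-1}\sum_i\max_{v\in K_i}(w^\top v)^2)^{1/2}$. The empirical $L_2$
distance between the functions indexed by $w$ and $w'$ is at most $\|w-w'\|_*$,
and $\E\|G\|_*\le\Gamma$. The dual Sudakov inequality \citep[Section~3.3]{lt}
states that the Euclidean unit ball is covered by at most
$\exp(C(\E\|G\|_*)^2/\delta^2)$ balls of $\|\cdot\|_*$-radius $\delta$. Dudley's
entropy bound, truncated at $n^{-1/2}$, now gives the upper bound
$Cn^{-1/2}\bigl(1+\int_{n^{-1/2}}^1\Gamma\delta^{-1}\,d\delta\bigr)$.
\end{proof}

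\subsection{Proof of Proposition~\ref{prop:trace}}

The term $y(w^\top z+b)$ contributes at most $2/\sqrt n$. The remaining term in
\eqref{eq:msub} is
\[
 \min_u\ y\,(B^{1/2}u)^\top B^{-1/2}J_M^\top w,
\]
where $\|B^{1/2}u\|_2\le1$ for every admissible $u$. At $x_i$ it is therefore a
$1$-Lipschitz function $F_i$ of $T_iw$, where $T_i=B(x_i)^{-1/2}J_M(x_i)^\top$.
For $1$-Lipschitz $F_i$, the inequality of \citet{maurer} states that
\[
 \E\sup_w\sum_i\sigma_iF_i(T_iw)
 \le\sqrt2\,\E\sup_w\sum_{i,j}\sigma_{ij}(T_iw)_j,
\]
with independent uniform signs $\sigma_{ij}$. By Cauchy--Schwarz and Jensen's
inequality, the right side is at most $(2\sum_i\tr T_i^\top T_i)^{1/2}$. Finally,
$T_i^\top T_i=S(x_i)$ has rank at most $q$ and norm at most one.

\subsection{Proof of Lemma~\ref{lem:gap}}

Write $Z=\sum_t\xi_t$ and $\chi=\chi(\xi)$. For every $\varphi$,
\begin{equation}\label{eq:cond}
 \E\varphi(X_1)-\E\varphi(X_0)=-2\,\E[\chi\,\varphi(Z/\sqrt Q)] .
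\end{equation}
The variable $\chi$ is orthogonal to every polynomial in $Z$ of degree below $Q$.
Since $4$ divides $Q$, we also have
$\E[\chi e^{\mathrm isZ}]=(\mathrm i\sin s)^Q=\sin^Qs$. For $0<p<Q$, put
\[
 I_p:=\int_0^\infty\frac{\sin^Qs}{s^{1+p}}\,ds .
\]
The integrand is nonnegative. On $[\pi/2-Q^{-1/2},\pi/2]$ we have $s\le2$ and
$\sin^Qs\ge(1-1/(2Q))^Q\ge1/2$. Hence
\begin{equation}\label{eq:Ip}
 I_p\ge2^{-2-p}Q^{-1/2}.
\end{equation}

Suppose that $p$ is not an even integer. Let $T_p$ be the Taylor polynomial of
the cosine at zero of degree $2\lfloor p/2\rfloor$. A change of variables gives
\[
 \int_0^\infty\frac{\cos(sx)-T_p(sx)}{s^{1+p}}\,ds=\kappa_p|x|^p,\qquad
 \kappa_p:=\int_0^\infty\frac{\cos s-T_p(s)}{s^{1+p}}\,ds .
\]
The integrals converge absolutely. The function $\cos s-T_p(s)$ does not change
sign, so $\kappa_p\ne0$; in particular, $\kappa_1=-\pi/2$. Put $x=Z$, multiply by
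$\chi$ and take expectations to obtain $\E[\chi|Z|^p]=I_p/\kappa_p$. By
\eqref{eq:cond},
\[
 \E|X_1|^p-\E|X_0|^p=-2\kappa_p^{-1}Q^{-p/2}I_p .
\]
Together with \eqref{eq:Ip}, this proves the last claim. For $p=1$ the difference
is at least $1/(2\pi Q)\ge1/(8Q)$.

For the entropy gap, the same change of variables gives a constant $\kappa$ with
\[
 \int_0^\infty\frac{\cos(sx)-1+\frac12s^2x^2\,\one\{s\le1\}}{s^3}\,ds
 =\kappa x^2+\tfrac12x^2\log|x| .
\]
Since $\E[\chi]=\E[\chi Z^2]=0$, it follows that $\E[\chi Z^2\log|Z|]=2I_2$. Also
$\psi(Z/\sqrt Q)=Q^{-1}Z^2(\log Q-2\log|Z|)$. By \eqref{eq:cond} and
\eqref{eq:Ip},
\[
 \E\psi(X_1)-\E\psi(X_0)=8I_2/Q\ge\tfrac12Q^{-3/2}.
\]

\subsection{Proof of Lemma~\ref{lem:encode}}

\emph{Step 1: the code.} This step is the usual decoding of a Reed--Muller code
along lines \citep{yekhanin}. Let $\F$ be the field with $Q$ elements. The
polynomials over $\F$ in $m$ variables of total degree at most $Q-2$ form a space
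of dimension $N$, and distinct such polynomials define distinct functions on
$\F^m$. The evaluation functionals therefore span the dual space. Choose points
$P_1,\dots,P_N\in\F^m$ whose evaluation functionals form a basis. For each
$\omega\in\{0,1\}^N$ there is then a polynomial $g_\omega$ in the space with
$g_\omega(P_i)=\omega_i$ for all $i$.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\F$. As the
characteristic is two, for every $v\in\F^m$ we have
$\sum_{t\ne0}g_\omega(P_i+tv)=\omega_i$. Fix an additive map $\tau:\F\to\F_2$
with $\tau(1)=1$, and put $c_\omega(P)=(-1)^{\tau(g_\omega(P))}$. Then
\begin{equation}\label{eq:parity}
 \prod_{t\ne0}c_\omega(P_i+tv)=(-1)^{\omega_i}\qquad(v\in\F^m).
\end{equation}

\emph{Step 2: the vectors.} Index the entries of each mask by $\F$, and index the
coordinates of $\R^{q_0}$ by $(t,P,\ell)\in\F\times\F^m\times\{1,\dots,K\}$.
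Define the unit vector $w_\omega$ by
\[
 \sqrt{q_0}\,w_\omega(t,P,\ell)=
 \begin{cases}s^\ell_t\,c_\omega(P),&t\ne0,\\ s^\ell_0,&t=0.\end{cases}
\]

\emph{Step 3: the matrices.} Fix $i$. For each pair $(v,\ell)$, form the block
\[
 \{(0,v,\ell)\}\cup\{(t,P_i+tv,\ell):t\ne0\}.
\]
For $t\ne0$, the map $v\mapsto P_i+tv$ is a bijection of $\F^m$. The blocks
therefore partition the coordinates. Order each block by $t$, and let $U_i$ act
on it by $H/\sqrt Q$. This matrix is orthogonal and does not depend on $\omega$.

The restriction of $\sqrt{q_0}\,w_\omega$ to block $(v,\ell)$ is
$s^\ell\circ\xi^v$, where $\xi^v_0=1$ and $\xi^v_t=c_\omega(P_i+tv)$ for $t\ne0$.
The average in \eqref{eq:encode} therefore equals
\[
 \frac1{Q^m}\sum_{v\in\F^m}\frac1K\sum_{\ell=1}^K\Phi(s^\ell\circ\xi^v).
\]
By \eqref{eq:parity}, $\chi(\xi^v)=(-1)^{\omega_i}$. Each row $H_j$ of $H$ has
either no negative entries or $Q/2$ of them, so it is a mask. If $s$ is a
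uniformly random mask, then $H_j\circ s\circ\xi^v$ is uniform on
$\{\xi:\chi(\xi)=(-1)^{\omega_i}\}$. Hence
$\E_s\Phi(s\circ\xi^v)=\E\varphi(X_{\omega_i})$ for every $v$, which proves
\eqref{eq:encode}.

\emph{Step 4: the masks.} The full list has discrepancy zero by definition. For
$K$ independent uniform masks, Hoeffding's inequality and a union bound over
$\xi$ give
\[
 \mathbb P\{\operatorname{disc}(\varphi)>\delta\}
 \le2^{Q+1}\exp(-2K\delta^2/\Phi_{\max}^2)\le2^{Q+1}e^{-2Q}<1 .
\]

\subsection{Proof of Theorem~\ref{thm:cubes}}

Take $\varphi(x)=|x|$. By Cauchy--Schwarz, $0\le\Phi\le1$. Apply
Lemma~\ref{lem:encode} with
\[
 \delta=\frac1{32Q},\qquad K=2^{10}Q^3,\qquad
 m=\lfloor\log_Q(2^{-11}q)\rfloor-4\ge2 .
\]
Then $q_0=2^{10}Q^{m+4}\le q/2$. The average in \eqref{eq:encode} is
$h_{U_i}(w_\omega)$. It is at most $\E|X_0|+\delta$ when $\omega_i=0$, and at
least $\E|X_1|-\delta$ when $\omega_i=1$. By Lemma~\ref{lem:gap}, these two
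levels differ by at least $1/(16Q)$. Lemma~\ref{lem:pad} gives shattered matrices
of order $q$ with $a_1-a_0\ge1/(16\sqrt2\,Q)\ge1/(25Q)$.

Finally, $Q^m\ge2^{-11}Q^{-5}q$ and $m\le\log q/\log Q\le\log q$. Thus
$m^m\le q^{\log\log q/\log Q}$, and the claim follows from $N\ge Q^m/m^m$.

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound in (i) follows from Proposition~\ref{prop:trace} and
$|\msub_\theta|\le3$. If $n$ texts are $\rho$-shattered, then
Lemma~\ref{lem:repeat} gives $\rho\le(2+\sqrt2)\sqrt{q/n}$. This proves the upper
bound in (ii).

For the lower bounds, write $L=L(q)$ and let $Q$ be the power of two in $[L,2L)$.
For large $q$, Theorem~\ref{thm:cubes} applies, and
$q^{\log\log q/\log Q}\le L$. By \eqref{eq:pattern}, some isometric instance
consists of $N$ texts that are $\rho_0$-shattered, where
\begin{equation}\label{eq:params}
 N\ge2^{-16}qL^{-6},\qquad\rho_0=\frac1{200L}.
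\end{equation}
Lemma~\ref{lem:repeat} now gives (i).

For (ii), let $\rho\le\rho_0$ and
$\nu=\lfloor\rho_0^2/\rho^2\rfloor\ge\rho_0^2/(2\rho^2)$. Place $\nu$ copies of
the instance in the orthogonal blocks of $\R^{\nu q}$, with distinct basis
vectors $\mathbf e_i$ in the proxy. Given patterns $\omega^1,\dots,\omega^\nu$,
use the weight vector $\nu^{-1/2}(w_{\omega^1},\dots,w_{\omega^\nu})$ and the
bias $\nu^{-1/2}(a_0+a_1)/4$. Every margin in \eqref{eq:pattern} is multiplied by
$\nu^{-1/2}$, and $\rho_0\nu^{-1/2}\ge\rho$. Thus $\nu N\ge cqL^{-8}/\rho^2$
texts are $\rho$-shattered.

For (iii), let $Q$ be the largest power of two not exceeding $1/(100\rho)$. Then
$\log Q=(a+o(1))\log\log q$. Theorem~\ref{thm:cubes} and \eqref{eq:pattern} give
$q^{1-1/a-o(1)}$ texts that are shattered at margin $1/(100Q)\ge\rho$.

\subsection{Proof of Corollary~\ref{cor:audit}}

Use the instance in \eqref{eq:params}. For (a), put $\omega_i=0$ exactly when
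$x_i$ occurs in the sample, and apply \eqref{eq:pattern}. Since
$w_\omega^\top z(x_i)=0$ and $S=I$, every text has clean margin $b>0$ and relaxed
margin $b-1$.

For (b), draw $\omega$ uniformly and use the readout $\theta_\omega$. The outcome
at $x_i$ is $\omega_i$. With probability at least $1-n/N$, the fresh text is
absent from the sample. Its outcome is then a fair bit, independent of everything
the rule has seen. The error probability averaged over $\omega$ is therefore at
least $(1-n/N)/2$, and the same holds for some fixed $\omega$.

\subsection{Proof of Proposition~\ref{prop:log}}

We show that $\omega$ can be partly recovered from a very noisy copy of
$w_\omega$, using trigonometric estimation of an $\ell_1$ norm as in \citet{lns}.
Put $\Delta=a_1-a_0$, $T=8/\Delta$ and $\kappa^2=(\log q)/(2T^2)$. Let $\omega$
be uniform, and let $Y=\sqrt q\,w_\omega+\kappa G$, where $G$ is an independent
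standard Gaussian vector. Comparison with the law of $\kappa G$ bounds the mutual
information:
\begin{equation}\label{eq:info}
 I(\omega;Y)\le\frac q{2\kappa^2}=\frac{64q}{\Delta^2\log q}.
\end{equation}
Define
\[
 F(y)=\frac2\pi\int_0^T\frac{1-e^{\kappa^2s^2/2}\cos(sy)}{s^2}\,ds .
\]
For a standard Gaussian variable $g$, we have
$\E F(x+\kappa g)=\frac2\pi\int_0^T(1-\cos sx)s^{-2}\,ds$. This differs from
$|x|$ by at most $4/(\pi T)<\Delta/4$. The integral of $\sin s/s$ over any
subinterval of $[0,\infty)$ has absolute value at most two. The second mean value
theorem therefore gives
\[
 |F'(y)|=\frac2\pi\Bigl|\int_0^Te^{\kappa^2s^2/2}\frac{\sin(sy)}s\,ds\Bigr|
 \le2e^{\kappa^2T^2/2}=2q^{1/4}.
\]
Given $\omega$, the coordinates of $U_iY$ are independent Gaussian variables of
variance $\kappa^2$. Hence $q^{-1}\sum_jF((U_iY)_j)$ estimates
$h_{U_i}(w_\omega)$ with bias below $\Delta/4$ and variance at most
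$4\kappa^2/\sqrt q=\Delta^2\log q/(32\sqrt q)$. By Chebyshev's inequality,
comparison with $(a_0+a_1)/2$ recovers $\omega_i$ with error probability at most
$\log q/(2\sqrt q)\le1/e$. The bits are independent, so Fano's inequality gives
$I(\omega;Y)\ge\sum_iI(\omega_i;Y)\ge cN$. Combine this with \eqref{eq:info}.

\subsection{Proof of Theorem~\ref{thm:constant}}

\emph{Step 1: an entropy gap.} Let $Q\ge8$ be a power of two. Apply
Lemma~\ref{lem:encode} with $m=Q-2$ and the list of all masks. Then
$N=\binom{2m}m\ge2^{Q-2}$, and $q_0=(2Q)^{Q-1}$ is a power of two.

Fix $i$ and $\omega$, and put $v=U_iw_\omega$. Draw an index $J$ with
$\mathbb P\{J=j\}=v_j^2$. By \eqref{eq:encode}, its Shannon entropy is
\[
 \E[-\log v_J^2]=\mathcal H_{\omega_i},\qquad
 \mathcal H_j:=\log q_0+\E\psi(X_j).
\]
In particular, $0\le\mathcal H_j\le\log q_0$. Lemma~\ref{lem:gap} gives
$\mathcal H_1-\mathcal H_0\ge\Delta:=\frac12Q^{-3/2}$. Using \eqref{eq:encode}
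again, and $x\log^2x\le1+x^2$ for $x\ge0$, we obtain
\[
 \operatorname{Var}(\log v_J^2)\le\E\log^2(q_0v_J^2)
 =\E\bigl[X_{\omega_i}^2\log^2X_{\omega_i}^2\bigr]\le1+\E X_{\omega_i}^4\le4 .
\]
The last step holds because conditioning on parity does not change the fourth
moment when $Q>4$.

\emph{Step 2: tensor powers.} Put $\delta=\varepsilon/2$,
$k=\lceil64/(\delta\Delta)^2\rceil$ and $d=q_0^k$. Let
$\tilde v=v^{\otimes k}=U_i^{\otimes k}w_\omega^{\otimes k}\in\R^d$. Call a
coordinate $j$ typical if $\tilde v_j\ne0$ and
$|\log\tilde v_j^2+k\mathcal H_{\omega_i}|\le k\Delta/4$. Write $\tilde v=v'+v''$,
where $v'$ is the restriction to the typical coordinates. Chebyshev's inequality,
applied to $k$ independent copies of $\log v_J^2$, gives
\[
 \|v''\|_2^2\le\frac{64}{k\Delta^2}\le\delta^2 .
\]
Let $M_*=\exp(k(\mathcal H_0+\mathcal H_1)/2)\in[1,d]$, and let $M$ be the power
of two in $(M_*/2,M_*]$. These numbers do not depend on $i$ or $\omega$. If
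$\omega_i=1$, every typical coordinate has $\tilde v_j^2\le1/M_*$. If
$\omega_i=0$, every typical coordinate has $\tilde v_j^2\ge e^{k\Delta/4}/M_*$,
so there are at most $2Me^{-k\Delta/4}\le2Me^{-16/\delta^2}\le\delta^2M$ of them.
Consequently,
\begin{equation}\label{eq:flat}
 \|v'\|_\infty^2\le1/M\ \text{ if }\omega_i=1,\qquad
 \|v'\|_1\le\delta\sqrt M\ \text{ if }\omega_i=0 .
\end{equation}

\emph{Step 3: an isometry that separates the two cases.} Evaluate a uniformly
random polynomial of degree at most three over the field with $2d$ elements at
$d$ distinct points. The values are uniform and four-wise independent. Map $d/M$
field elements to $\sqrt M$, another $d/M$ to $-\sqrt M$, and the rest to zero.
This gives a random vector $\zeta\in\R^d$ with four-wise independent symmetric
coordinates satisfying
\[
 \E|\zeta_j|=M^{-1/2},\qquad\E\zeta_j^2=1,\qquad\E\zeta_j^4=M .
\]
There are $q_1=(2d)^4$ polynomials. Let $W$ be the $q_1\times d$ matrix with one
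row $\zeta^\top/\sqrt{q_1}$ for each of them. Then $W^\top W=I$, so
$WU_i^{\otimes k}$ forms the first $d$ columns of an orthogonal matrix
$\tilde U_i$ of order $q_1$. With $\tilde w_\omega=(w_\omega^{\otimes k},0)$,
\[
 h_{\tilde U_i}(\tilde w_\omega)=\E|\zeta^\top\tilde v| .
\]
In both cases $\E|\zeta^\top v''|\le\|v''\|_2\le\delta$. If $\omega_i=0$, then
\eqref{eq:flat} gives $\E|\zeta^\top v'|\le\|v'\|_1/\sqrt M\le\delta$, so the
width is at most $\varepsilon$. If $\omega_i=1$, put $Z=\zeta^\top v'$. Then
$\E Z^2\ge1-\delta^2$ and $\E Z^4\le3+M\|v'\|_\infty^2\le4$. By H\"older's
inequality, the width is at least
\[
 \E|Z|-\delta\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}-\delta
 \ge\tfrac12(1-\delta^2)^{3/2}-\delta>0.44,
\]
where we used $\delta\le1/20$.

\emph{Step 4: the dimension.} We have
$\log(2q_1)\le C\varepsilon^{-2}Q^4\log Q$. Take $Q$ to be the largest power of
two not exceeding $c(\varepsilon^2\log q/\log\log q)^{1/4}$, with $c$ small
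enough. For large $q$ we then have $Q\ge8$ and $2q_1\le q$. Since
$0.44/\sqrt2>1/4$, Lemma~\ref{lem:pad} gives $N\ge2^{Q-2}$ matrices of order $q$
that are $(\varepsilon,1/4)$-shattered.

\subsection{Proof of Theorem~\ref{thm:many}}

Let $m$ be large, let $Q$ be the power of two in $[m^{2/\gamma},2m^{2/\gamma})$,
and put $q=Q^m$ and $k=\lfloor\varepsilon(Q-1)\rfloor$. Repeat the first
paragraph of Step~1 in the proof of Lemma~\ref{lem:encode} with total degree at
most $k$. This gives points $P_1,\dots,P_N$ and polynomials $g_\omega$ with
$g_\omega(P_i)=\omega_i$. Since $Q^\gamma\ge m^2$, for large $m$ we have
\[
 N=\binom{m+k}m\ge(k/m)^m\ge Q^{(1-\gamma)m}=q^{1-\gamma}.
\]
Index the positions by $v\in\F^m$. Index the alternatives by the univariate
polynomials $f$ of degree at most $k$ with $f(0)=1$. Thus $V=Q^k$, and
$\log V\le Q\log Q\le m^{3/\gamma}\le(\log q)^{3/\gamma}$ for large $m$.

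In the Euclidean space with basis indexed by
$(\F\setminus\{0\})\times\F^m\times\F$, set
\[
 w_\omega=\frac{\sum_{t\ne0}\sum_P\mathbf e_{(t,P,g_\omega(P))}}{\sqrt{(Q-1)q}},
 \qquad
 d_{i,v,f}=-\frac{\sum_{t\ne0}\mathbf e_{(t,P_i+tv,f(t))}}{\sqrt{(Q-1)q}} .
\]
These vectors have lengths $1$ and $q^{-1/2}$, respectively. For fixed $i$,
vectors with different $v$ have disjoint supports, so the model is orthogonal.
Moreover,
\[
 -w_\omega^\top d_{i,v,f}
 =\frac{|\{t\ne0:f(t)=g_\omega(P_i+tv)\}|}{(Q-1)q}.
\]
If $\omega_i=1$, the polynomial $t\mapsto g_\omega(P_i+tv)$ is an alternative,
and each position contributes $1/q$. If $\omega_i=0$, this polynomial differs
from every alternative at $t=0$, so it agrees with each at no more than $k$
points. Each position then contributes at most $\varepsilon/q$.

For the converse, $D_i$ is the support function of a set of at most $(V+1)^q$
vectors in the unit ball. Lemma~\ref{lem:width} applies with
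$\Gamma^2=Cq\log(V+1)$.

\subsection{Proof of Theorem~\ref{thm:norms}}

The function $D_J$ is the support function of a symmetric subset of the unit
ball. If $p\le2$, then $\E D_J(G)^2\le\E\|J^\top G\|_2^2\le q$. If $p>2$, each
coordinate of $J^\top G$ is a centred Gaussian variable of variance at most one,
so $\E D_J(G)^2\le(\E\|J^\top G\|_p^p)^{2/p}\le C_pq^{2/p}$.
Lemma~\ref{lem:width} gives the upper bound.

For the lower bound, let $Q$ be the power of two in $[L(q),2L(q))$. Take
$\varphi(x)=|x|^p$, so that $0\le\Phi\le Q^{p/2}$, and put
$\delta=\frac14c_pQ^{-(p+1)/2}$. Lemma~\ref{lem:encode} supplies
$K\le C_pQ^{2p+2}$ masks with discrepancy at most $\delta$. Let $m$ be the
largest integer with $2Q^{m+1}K\le q$. For large $q$ we have $m\ge2$ and, as
before, $m^m\le L(q)$. Hence $N\ge qL(q)^{-C_p}$.

By Lemma~\ref{lem:gap}, the averages in \eqref{eq:encode} for $\omega_i=0$ and
for $\omega_i=1$ lie on opposite sides of a fixed interval of length $2\delta$.
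They belong to $[0,Q^{p/2}]$, where the derivative of $x^{1/p}$ is at least
$Q^{(1-p)/2}/p$. Their $p$th roots, which are the numbers
$q_0^{1/2-1/p}\|U_iw_\omega\|_p$, are therefore separated by an interval of
length at least $c_pQ^{-p}/(2p)$. Padding to dimension $q$ by
Lemma~\ref{lem:pad} reduces this length by a factor of at most $\sqrt2$.

Take $J_i=(U_i')^\top$. Since
\[
 D_{J_i}(w)=q^{\beta-1/2}\cdot q^{1/2-1/p}\|U_i'w\|_p,
\]
these $N$ orthogonal Jacobians are shattered at margin
$q^{\beta-1/2}L(q)^{-C_p}$. For $n\ge q$, Lemma~\ref{lem:repeat} gives the lower
bound, after increasing $C_p$.

\end{document}
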